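\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rnk}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\nuc}[1]{\|#1\|_{N1}}
\newcommand{\op}[1]{\|#1\|_{N\infty}}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}

\begin{document}

\title{An In-Face Frank-Wolfe Method for Matrix Completion\\ with Nearly Optimal Rank at Every Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freund, Grigas, and Mazumder asked whether the Frank-Wolfe method for matrix completion can be modified so that it keeps its $O(1/k)$ rate while improving on the rank bound $k+1$. In their experiments, in-face steps held the rank near that of the optimal solution for the whole run. We present an in-face method for which this behavior is a theorem. Let any fixed matrix be sampled at random, let the regularization exceed the sampling noise by a logarithmic factor, and let $r$ count the singular values of the matrix that lie above, or slightly below, the regularization threshold. With high probability \emph{every} iterate has rank at most $(1+\varepsilon)r+1$. The method reaches statistical precision in $O(r\log n)$ iterations, each using at most one leading singular pair, and it solves the nuclear norm constrained problem at the rate $O(1/k)$. There is no burn-in period, and $r$ is not an input. We assume no spectral gap, strict complementarity, quadratic growth, or bound on the condition number. The main tool is a bound on the singular values of all matrices supported on a random pattern.
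\end{abstract}

\section{Introduction}

In matrix completion we see the entries of $X\in\bbR^{m\times n}$ on an index set $\Omega$, and we look for a matrix of low rank that fits them. The usual convex model \cite{fazel,cr} is
\begin{equation}\label{nn}
f^* \ := \ \min_{Z\in\bbR^{m\times n}}\ f(Z):=\frac12\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2
\qquad\mbox{s.t.}\qquad \nuc{Z}\le\delta \ ,
\end{equation}
where $\nuc{\cdot}$ is the nuclear norm. At large scale the iterates of an algorithm for \eqref{nn} are stored in factored form. The memory needed is therefore set by the \emph{largest} rank met during the run.

\medskip\noindent{\bf The Frank-Wolfe method and the rank of its iterates.}
Each iteration of the Frank-Wolfe method \cite{fw,js} for \eqref{nn} computes one leading singular pair and adds one rank-one matrix. This gives
\begin{equation}\label{old}
f(Z^k)-f^*\le\frac{8\delta^2}{k+3}\qquad\mbox{and}\qquad\rnk(Z^k)\le k+1 \ .
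\end{equation}
Freund, Grigas, and Mazumder \cite{fgm} asked whether the second bound can be improved without losing the first. They introduced in-face steps, which never raise the rank. Their rank bound subtracts from $k+1$ a count of the in-face steps that happen to be taken, so it gives no improvement in advance. Their experiments show far more. In one instance with optimal rank $37$, several in-face methods stay near rank $37$ throughout, while the Frank-Wolfe method overshoots by an order of magnitude.

The distance between \eqref{old} and this behavior is large. Take an $n\times n$ matrix with entries of order one and $r$ comparable nonzero singular values, and observe a fraction $\rho$ of it. Then $\delta^2\approx rn^2$ and $f(0)\approx\rho n^2$, so \eqref{old} needs about $r/\rho$ iterations just to halve the initial gap. If $|\Omega|$ is $rn$ up to logarithms, the resulting rank bound is $n$ up to logarithms.

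Later work has not closed this distance. Cheung and Li \cite{cl} design steps that lower the rank. Block methods \cite{ahhl,qwz} and the rank-one methods of Garber \cite{g25,g26} converge linearly under growth conditions. Under a spectral gap condition, the method of \cite{g26} also identifies the rank once it is close enough to the optimum. These guarantees involve the ratio of the smoothness constant to a growth constant or gap. In \eqref{nn} the curvature is $1$ along an observed entry and about $\rho$ along a well-spread direction, so the factor $1/\rho$ returns. Yurtsever et al.\ \cite{yutc} save memory by sketching the iterates, without controlling their rank. Proximal homotopy methods \cite{xz,ef} do keep all iterates sparse or of low rank, but under restricted eigenvalue conditions that entry sampling violates.

On the statistical side, Agarwal et al.\ \cite{anw} prove geometric convergence to statistical precision for projected gradient steps, with an additional constraint on the entries. Chen et al.\ \cite{ccfmy} show that the convex solution is very nearly of rank $r$ for incoherent, well-conditioned signals. Their result covers small noise, which ours does not, but it concerns the solution and not the path to it. Methods that are given the rank now recover incoherent matrices from nearly optimal numbers of entries \cite{cly}; they do not solve \eqref{nn}.

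\subsection{Organization/Results}

Section \ref{sec:method} presents the method and our main result, Theorem \ref{main}. Let $X$ be any fixed matrix, let each entry be observed with probability $\rho$, and let $\lambda^*$ be the Lagrange multiplier of \eqref{nn}. For a fixed $\varepsilon>0$, let $r$ count the singular values of $X$ above $(1-\varepsilon)\lambda^*/\rho$. If $\lambda^*$ exceeds the sampling noise by a factor of order $\ln n$, then with high probability \eqref{old} is replaced by
$$\min_{j\le k}f(Z^j)-f^*=O\!\left(\frac{\delta^2}{k}\right)\qquad\mbox{and}\qquad \rnk(Z^k)\le(1+\varepsilon)r+1\quad\mbox{for all }k \ .$$
The convergence is geometric until statistical precision is reached, which takes $O(r\ln n)$ iterations whatever the value of $\rho$. The theorem also bounds the rank of every optimal solution from below, which shows that little room is left in the rank bound. Corollary \ref{planted} treats a low-rank matrix with Gaussian noise.

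Section \ref{sec:sampling} develops two inequalities for entry sampling, and Section \ref{sec:analysis} uses them to prove Theorem \ref{main}. Section \ref{sec:further} improves the constant in the $O(1/k)$ rate for stronger regularization, and gives rank bounds for data chosen after $\Omega$ is known.

\subsection{Notation}

We assume $m\le n$ and $n\ge3$, and write $\ell:=\ln n$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. We use $\op{M}:=\sigma_1(M)$, the Frobenius norm $\|M\|_F$, the largest absolute entry $\|M\|_\infty$, and the trace inner product ``$\bullet$''. Vector norms are Euclidean. The matrix $M_\Omega$ equals $M$ on $\Omega$ and is zero elsewhere. The residual is $R(Z):=(X-Z)_\Omega=-\nabla f(Z)$.

A \emph{line} is a row or a column. Line $i$ is row $i$ for $i\le m$, and line $m+j$ is column $j$. We write $M_{[i]}$ for line $i$ of $M$, and $\rc{M}:=\max_i\|M_{[i]}\|$. For $Z$ with thin SVD $UDV^T$, define
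$${\cal H}(Z):=\begin{pmatrix}0&Z\\ Z^T&0\end{pmatrix},\qquad
W(Z):=\begin{pmatrix}UDU^T&Z\\ Z^T&VDV^T\end{pmatrix}.$$
Then $W(Z)$ is twice the projection of ${\cal H}(Z)$ onto the positive semidefinite cone, and $\tr\,W(Z)=2\nuc{Z}$. The \emph{weight} of line $i$ is $w_i(Z):=W(Z)_{ii}$.

\section{Frank-Wolfe Steps, In-Face Steps, and Trimming}\label{sec:method}

Let $F_\lambda(Z):=f(Z)+\lambda\nuc{Z}$, $\mu:=\rc{X_\Omega}$, and $\lmax:=\op{X_\Omega}$. All optimal solutions $Z^*$ of \eqref{nn} have the same residual $R^*$, and we set $\lambda^*:=\op{R^*}$. Suppose that $\lambda^*>0$ and $Z^*=UDV^T$. The optimality conditions say that
\begin{equation}\label{kkt}
\nuc{Z^*}=\delta \ ,\qquad U^TR^*V=\lambda^*I \ ,\qquad Z^*\mbox{ minimizes }F_{\lambda^*}\mbox{ over }\bbR^{m\times n} \ .
\end{equation}
Moreover $\lambda^*\delta=R^*\bullet Z^*\le X_\Omega\bullet Z^*$, so $\lambda^*\le\lmax$.

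\subsection{The method}

The method keeps a feasible iterate $Z=UDV^T$ and a \emph{level} $\lambda$, and it takes descent steps for $F_\lambda$. The level is lowered as the leading singular value of the residual falls.

\medskip\noindent{\bf In-face steps.} The minimal face containing $Z$ of the ball of radius $\nuc{Z}$ generates the cone $\{UMV^T:M\succeq0\}$; see \cite[Theorem 3]{fgm}. We move in this cone by reducing the rank-one component that is least correlated with the residual. This is the away step of \cite{gm,fgm} without its rescaling.

\medskip\noindent{\bf Frank-Wolfe steps.} Besides the regular step, we try one in which the large coordinates of the singular vectors are removed. The second direction will have curvature $O(\rho)$, which allows a long step.

\medskip\noindent{\bf Trimming.} Line $i$ of $Z$ is \emph{heavy} at level $\lambda$ if
$$\lambda w_i(Z)+\|R(Z)_{[i]}\|^2>2\mu^2 \ .$$
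To \emph{trim} a line is to replace it by zeros.

\begin{algorithm}[ht]
\caption{In-Face Frank-Wolfe Method with Trimming, for problem \eqref{nn}}\label{alg}
Choose $\theta\in(0,1)$, and let $\rho$ be the sampling rate. Set $Z^0\gets0$ and $\lambda\gets+\infty$.

\smallskip
At iteration $k\ge0$, with $Z^k=UDV^T$, $R:=R(Z^k)$, and $s_k:=\delta-\nuc{Z^k}$:
\begin{enumerate}
\item (In-face step.) If $Z^k\ne0$, compute a unit eigenvector $x$ for the least eigenvalue of $\frac12(U^TRV+V^TR^TU)$. If that eigenvalue is less than $(1-\theta)\lambda$, set $Z\gets U(D-txx^T)V^T$, where $t\in[0,1/(x^TD^{-1}x)]$ minimizes $F_\lambda(Z)$, and go to Step (3.).
\item (Frank-Wolfe step.) Compute $\sigma:=\sigma_1(R)$ and unit singular vectors $u,v$ for it. Stop if $\sigma=0$.
\begin{enumerate}
\item Let $\hat\lambda$ be the largest integer power of $1+\theta$ with $(1+\theta)\hat\lambda<\sigma$. Set $\lambda\gets\min\{\lambda,\hat\lambda\}$.
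\item Set $Z^A\gets Z^k+\alpha(\delta uv^T-Z^k)$, where $\alpha\in[0,1]$ minimizes $f(Z^A)+\lambda\alpha s_k$.
\item Obtain $\bar u,\bar v$ from $u,v$ by zeroing every coordinate whose square exceeds $\rho/\ell^2$.\\
Set $Z^B\gets Z^k+t\bar u\bar v^T$, where $t\in[0,s_k]$ minimizes $f(Z^B)+\lambda t$.
\item Let $Z$ be whichever of $Z^A,Z^B$ has the smaller value of $F_\lambda$.
\end{enumerate}
\item (Trimming.) While $Z$ has a heavy line at level $\lambda$, trim it. Set $Z^{k+1}\gets Z$ and $\lambda_k\gets\lambda$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} combines these steps. Each of its line-searches minimizes a quadratic in one variable. Each change of the iterate is a scaling plus a rank-one update, so the thin SVD can be maintained as in \cite{fgm}. Several ingredients have precedents: conditional gradient steps for $F_\lambda$ in \cite{hjn}, decreasing levels in \cite{mht,xz}, removal of rows and columns in \cite{kmo}, and clipping of singular vectors in \cite{jns}.

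\begin{prop}\label{trim}
Trimming line $i$ does not raise the rank, and it lowers the nuclear norm by at least $w_i(Z)/2$. Trimming a heavy line lowers $F_\lambda$ by more than $\mu^2/2$. In Algorithm \ref{alg} all iterates are feasible, $F_{\lambda_k}(Z^{k+1})\le F_{\lambda_k}(Z^k)$, and at most $m$ lines are trimmed in the entire run.
\end{prop}

\begin{proof}
Write $Z=PQ^T$ with $P=UD^{1/2}$ and $Q=VD^{1/2}$. Trimming zeroes one row of $P$ or $Q$, whose squared norm is $w_i(Z)$. The first claim follows because $\nuc{PQ^T}\le\frac12(\|P\|_F^2+\|Q\|_F^2)$ for all $P,Q$, with equality before trimming. The value of $f$ rises by at most $\frac12(\mu^2-\|R(Z)_{[i]}\|^2)$, which gives the second claim.

We have $\nuc{Z^A}\le\nuc{Z^k}+\alpha s_k$ and $\nuc{Z^B}\le\nuc{Z^k}+t$, and every line-search allows the step $0$. This gives feasibility and descent. Lowering $\lambda$ cannot raise $F_\lambda$ either. Since $F_\lambda\ge0$ starts at $f(0)\le m\mu^2/2$, the last claim follows.
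\end{proof}

By \eqref{kkt} and Proposition \ref{trim}, if $\lambda^*>0$ then no optimal solution has a heavy line at level $\lambda^*$.

\subsection{Computational guarantees}

From now on $\Omega$ contains each index independently with probability $\rho$. The sampling noise is measured by any fixed number $\nu>0$ with
\begin{equation}\label{nu}
\nu^2\ \ge\ 2\rho\rc{X}^2+11\|X\|_\infty^2\ln n \ .
\end{equation}
If $\|X\|_\infty\le B$ and $\rho n\ge\ln n$, one may take $\nu=4B\sqrt{\rho n}$.

\begin{thm}\label{main}
For each $\varepsilon\in(0,\frac12]$ there are positive constants $c,C,K,\theta_0$, depending only on $\varepsilon$, with the following property. Fix any $X\in\bbR^{m\times n}$ and $\theta\in(0,\theta_0]$. With probability at least $1-C/(\theta n^9)$, the statements below hold for every $\delta>0$ such that
\begin{equation}\label{hyp}
\lambda^*\ \ge\ K\nu\ln n/\sqrt\theta \ .
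\end{equation}
Let $r$ and $r_+$ count the singular values of $X$ that exceed $(1-\varepsilon)\lambda^*/\rho$ and $(1+\varepsilon)\lambda^*/\rho$, respectively. Let $Z^*$ be any optimal solution of \eqref{nn}. Then the iterates of Algorithm \ref{alg} satisfy:
\begin{enumerate}
\item[(i)] $\rnk(Z^k)\le(1+C\theta)r+1$ for all $k\ge0$, whereas $\rnk(Z^*)\ge r_+-C\theta r$.
\item[(ii)] For all $k\ge0$,
$$f(Z^k)-f^*+\rho\|Z^k-Z^*\|_F^2\ \le\ \frac{Cr}{\rho}\left(\lmax^2e^{-c\theta^2k/r}+(\lambda^*)^2\right).$$
\item[(iii)] For all $k\ge16/\theta$, $\ \displaystyle\min_{j\le k}f(Z^j)-f^*\le\frac{C\delta^2}{\theta^2k}$.
\end{enumerate}
\end{thm}

A small constant $\theta$ gives rank at most $(1+\varepsilon)r+1$, and hence memory $O(|\Omega|+nr)$ for the whole run. If $\theta<1/(Cr)$ and \eqref{hyp} holds, the rank never exceeds $r+1$. The next corollary treats the kind of data used in the simulations of \cite{fgm}. It is proved in Section \ref{sec:rates}.

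\begin{cor}\label{planted}
There are absolute constants $C,K,\theta_0$ with the following property. Let $X=Z^\natural+{\cal E}$, where $\rnk(Z^\natural)\le r_0$ and $\|Z^\natural\|_\infty\le B$. Let the entries of ${\cal E}$ be centered Gaussians of variance at most $B^2$, independent of each other and of $\Omega$. Suppose that $\rho n\ge\ln^2n$ and $\theta\le\theta_0$. With probability at least $1-C/(\theta n^9)$, for every $\delta$ with $\lambda^*\ge KB\sqrt{\rho n/\theta}\,\ln n$, all iterates have rank at most $(1+C\theta)r_0+1$, and
$$\|Z^k-Z^\natural\|_F^2\le Cr_0(\lambda^*/\rho)^2\qquad\mbox{for all }k\ge C\theta^{-2}r_0\ln n \ .$$
\end{cor}

For constant $\theta$ and the least permitted $\lambda^*$, the mean squared error per entry is $O(B^2r_0n\ln^2n/(\rho mn))$. For noise of order $B$ this is the minimax rate up to the logarithms \cite{klt}. So \eqref{hyp} admits a statistically near-optimal radius, and sample sizes of order $r_0n\ln^2n$. The statistical rate is not new; one thresholded SVD attains it \cite{klt}. What is new is that a method solving \eqref{nn} to arbitrary accuracy passes this precision early, and never uses appreciably more than $r_0$ components.

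\section{Two Inequalities for Entry Sampling}\label{sec:sampling}

In this section $C$ denotes absolute constants. Entry sampling does not preserve the norms of all low-rank matrices. The first lemma says that it preserves distances from one fixed matrix, up to constant factors and an error measured in the factors of the matrices. For $Y\in\bbR^{(m+n)\times(m+n)}$ with rows $y_i$, let ${\cal Z}(Y)$ be the $m\times n$ matrix with entries $y_i^Ty_{m+j}$.

\begin{lem}\label{sample}
Fix $\gamma>0$ and a matrix $Y^\circ$ whose rows have squared norm at most $\gamma$. With probability at least $1-n^{-10}$, the following holds for every $Y$ whose rows have squared norm at most $\gamma$. If $E:={\cal Z}(Y)-{\cal Z}(Y^\circ)$ and $\zeta:=\gamma\ell^2\|Y-Y^\circ\|_F^2+\gamma^2\ell$, then
$$\|E_\Omega\|_F^2\le C\left(\rho\|E\|_F^2+\zeta\right)\qquad\mbox{and}\qquad \rho\|E\|_F^2\le C\left(\|E_\Omega\|_F^2+\zeta\right).$$
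\end{lem}

The proof is in Appendix \ref{app}. It uses Gaussian perturbations in the manner of PAC-Bayesian margin bounds \cite{lst}. For $Y^\circ=0$ the lemma is close to the max-norm bounds of Foygel and Srebro \cite{fs}, and the joint use of a row bound and a trace bound appears in Hazan et al.\ \cite{hks}. Spectral arguments, as in Chen and Li \cite{chenli}, give inequalities of this kind with $\sqrt{\rho n}$ in place of $\ell^2$. It is important here that $\zeta$ depends on the distance to $Y^\circ$ and not on the size of $Y^\circ$. This is why no condition number appears in Theorem \ref{main}.

Let ${\cal G}$ be the event of Lemma \ref{sample} for $Y^\circ=0$ and $\gamma=1$. On ${\cal G}$, any vectors $p_1,\dots,p_m$, $q_1,\dots,q_n$ of squared norm at most $g$ satisfy, with $E_{ij}:=p_i^Tq_j$,
\begin{equation}\label{upper}
\|E_\Omega\|_F^2\ \le\ C\rho\|E\|_F^2+Cg\ell^2\Big(\sum_i\|p_i\|^2+\sum_j\|q_j\|^2\Big) \ .
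\end{equation}
Indeed, the vectors span at most $m+n$ dimensions, and we may rescale them so that the longest has norm one. The term $\gamma^2\ell$ is then absorbed by the sum.

\begin{lem}\label{singular}
On ${\cal G}$, every matrix $M$ supported on $\Omega$ satisfies
$$\sigma_d(M)\ \le\ C\left(\sqrt{\rho/d}\,\|M\|_F+\ell\,\rc{M}\right)\qquad\mbox{for all }d\ge1 \ .$$
\end{lem}

\begin{proof}
We may assume $d\le m$. Let $P$ and $Q$ hold the $d$ leading left and right singular vectors of $M$, and let $p_i,q_j$ be their rows. Put $E:=PQ^T$, $a_i:=\|p_i\|^2$, and $b_j:=\|q_j\|^2$. Then $\sum_ia_i=\sum_jb_j=\|E\|_F^2=d$. Write $E_{ij}=\sqrt{a_ib_j}\,c_{ij}$, with $c_{ij}=0$ if $a_ib_j=0$.

Given a set $I$ of rows and a set $J$ of columns, normalize the nonzero vectors indexed by $I$ and $J$, and replace the others by zero. Then \eqref{upper} gives
\begin{equation}\label{rect}
\sum_{\Omega\cap(I\times J)}c_{ij}^2\ \le\ C\rho\sum_{I\times J}c_{ij}^2+C\ell^2(|I|+|J|) \ .
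\end{equation}
Set $t:=\rho/\ell^2$. For all $a,b\ge0$,
$$\frac{ab}{\max\{a,b,t\}}=\int_t^\infty{\bf 1}_{a>x}{\bf 1}_{b>x}\,dx+\frac1t\int_0^t\!\!\int_0^t{\bf 1}_{a>x}{\bf 1}_{b>y}\,dx\,dy \ .$$
Integrate \eqref{rect} in the same way, with $I=\{i:a_i>x\}$ and $J=\{j:b_j>y\}$, taking $y=x$ in the first integral. The integral of $|I|+|J|$ is $\sum_ia_i+\sum_jb_j=2d$. Hence
$$\sum_\Omega\frac{E_{ij}^2}{\max\{a_i,b_j,t\}}\ \le\ \frac{C\rho d}{t}+C\ell^2d\ \le\ C\ell^2d \ .$$
Also $\sum_\Omega M_{ij}^2\max\{a_i,b_j,t\}\le t\|M\|_F^2+2d\rc{M}^2$. By the Cauchy-Schwarz inequality,
$$d^2\sigma_d(M)^2\le(M\bullet E)^2\le C\left(\rho d\|M\|_F^2+\ell^2d^2\rc{M}^2\right). \qedhere$$
\end{proof}

The trivial bound is $\sigma_d(M)\le\|M\|_F/\sqrt d$. Lemma \ref{singular} gains a factor $\sqrt\rho$ when the lines of $M$ are short, however $M$ depends on $\Omega$. Trimming is what keeps the lines of the residual short.

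\section{Analysis of the Method}\label{sec:analysis}

We now prove Theorem \ref{main}. Unnumbered constants $c,C$ may change from line to line. They depend only on $\varepsilon$, and not on $K$ or $\theta$. We take $K$ large and $\theta_0$ small in terms of them. Put
$$\beta:=\varepsilon/6\le1/12 \ ,\qquad \lmin:=\frac{K\nu\ell}{2\sqrt\theta} \ ,\qquad\gamma:=\frac{2\nu^2}{\lmin} \ ,$$
and assume $\theta\le\beta/3$. Hypothesis \eqref{hyp} reads $\lambda^*\ge2\lmin$. For every $\lambda\ge\lmin$,
\begin{equation}\label{small}
\nu\ell\le2\sqrt\theta\,\lambda/K\qquad\mbox{and}\qquad\gamma\ell^2\le8\theta\lambda/K^2 \ .
\end{equation}

\subsection{The fully observed problem}

Let $X=\sum_s\sigma_su_sv_s^T$ be an SVD. For $\lambda\ge\lmin$ define
$$X_\lambda:=\sum_s(\sigma_s-\lambda/\rho)_+\,u_sv_s^T \ ,\qquad G_\lambda:=X-X_\lambda \ ,\qquad \Xi_\lambda:=(G_\lambda)_\Omega-\rho G_\lambda \ .$$
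The matrix $X_\lambda$ minimizes the expectation of $F_\lambda$, and it does not depend on $\Omega$. We have $\op{\rho G_\lambda}\le\lambda$, $\rho G_\lambda\bullet X_\lambda=\lambda\nuc{X_\lambda}$, and $\rc{G_\lambda}\le\rc{X}$. Since $(\sigma-\tau)_+\le\sigma^2/(4\tau)$ for $\tau>0$,
$$w_i(X_\lambda)\le\frac{\rho\rc{X}^2}{4\lambda}\le\frac{\nu^2}{8\lambda}\le\gamma \ .$$
No entry of $X_\lambda$ exceeds its largest weight in absolute value. So \eqref{nu} and \eqref{small} give $\|G_\lambda\|_\infty\le2\nu/\sqrt\ell$.

We work on the event that ${\cal G}$ holds, that $\mu\le\nu$, and that for every integer power $\lambda$ of $1+\theta$ in $[\lmin,\sqrt n\,\nu]$:
\begin{itemize}
\item the conclusion of Lemma \ref{sample} holds for $\gamma$ and $Y^\circ=W(X_\lambda)^{1/2}$;
\item $\rc{(G_\lambda)_\Omega}\le7\nu$ and $\op{\Xi_\lambda}\le\sqrt\theta\,\lambda$.
\end{itemize}
Let us bound the probability of failure. For a fixed $M\ne0$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
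$$\bbE\exp\left(\|(M_\Omega)_{[i]}\|^2/\|M\|_\infty^2\right)\le\exp\left(2\rho\rc{M}^2/\|M\|_\infty^2\right).$$
So $\rc{M_\Omega}^2\le2\rho\rc{M}^2+11\ell\|M\|_\infty^2$, except with probability $2n^{-10}$. We apply this to $X$ and to $G_\lambda$. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} gives
$$\Pr\left(\op{\Xi_\lambda}\ge t\right)\le(m+n)\exp\left(\frac{-t^2/2}{\rho\rc{G_\lambda}^2+\|G_\lambda\|_\infty t/3}\right).$$
This is at most $n^{-10}$ for $t=C\nu\sqrt\ell$, and this $t$ is at most $\sqrt\theta\lambda$ by \eqref{small}. There are at most $n/\theta$ values of $\lambda$, so the event has probability at least $1-C/(\theta n^9)$. It does not involve $\delta$. The rest of the proof is deterministic.

Call $Z$ \emph{tame} if all its weights are at most $\gamma$ and $\rc{R(Z)}\le2\nu$. A matrix with no heavy line at some level $\lambda\ge\lmin$ is tame. In particular $Z^*$ is tame. Call $\lambda$ \emph{admissible} if it is an integer power of $1+\theta$ in $[\lmin,\lmax]$, and note that $\lmax\le\sqrt n\,\nu$. For admissible $\lambda$ put
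$$r_\lambda:=\#\{s:\sigma_s>(1-\beta)\lambda/\rho\} \ ,\qquad T_\lambda:=\theta r_\lambda\lambda^2/\rho \ .$$
Here $r_\lambda\ge1$, since otherwise $G_\lambda=X$ and $\lmax\le(1-\beta+\sqrt\theta)\lambda<\lambda$.

\begin{lem}\label{compare}
There are constants $C_1\ge1$ and $C_2$, depending only on $\varepsilon$, such that for every admissible $\lambda$:
\begin{enumerate}
\item[(a)] $F_\lambda(Z)\ge F_\lambda(X_\lambda)-C_1T_\lambda$ for all $Z$.
\item[(b)] Let $Z=UDV^T$ be tame, and suppose that $R=R(Z)$ satisfies
\begin{equation}\label{stat}
\op{R}\le(1+\theta)^2\lambda\qquad\mbox{and}\qquad\tfrac12(U^TRV+V^TR^TU)\succeq(1-\theta)\lambda I \ ,
\end{equation}
the second condition being void if $Z=0$. Then $F_\lambda(Z)\le F_\lambda(X_\lambda)+C_1T_\lambda$.
\item[(c)] Call $Z$ \emph{$\lambda$-close} if it is tame and $F_\lambda(Z)\le F_\lambda(X_\lambda)+3C_1T_\lambda/\beta$. Every $\lambda$-close $Z$ satisfies
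\begin{align}
&\|Z-X_\lambda\|_F^2\le C\theta r_\lambda(\lambda/\rho)^2 \ ,\qquad\nuc{Z-X_\lambda}\le Cr_\lambda\lambda/\rho \ ,\label{dist}\\
&\sigma_d(R(Z))\le(1-\beta/2)\lambda\qquad\mbox{for all }d\ge(1+C_2\theta)r_\lambda \ ,\label{few}\\
&\sigma_1(R(Z))\ge(1-2\beta)\lambda \ .\label{top}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
We drop the subscript from $G_\lambda,\Xi_\lambda,T_\lambda$. For a tame $Z$ define
\begin{align*}
E&:=Z-X_\lambda \ ,& b&:=\lambda\nuc{Z}-\rho G\bullet Z\ \ge\ 0 \ ,\\
A&:=\|E_\Omega\|_F^2+b \ ,&\Delta&:=\sqrt\theta\,\lambda\nuc{W(Z)-W(X_\lambda)} \ .
\end{align*}
Since $E$ is a submatrix of $W(Z)-W(X_\lambda)$, we have $\sqrt\theta\lambda\nuc{E}\le\Delta$, and so $|\Xi\bullet E|\le\Delta$. Direct expansion gives
\begin{equation}\label{expand}
R(Z)=\rho G+\Xi-E_\Omega \ ,\qquad F_\lambda(Z)-F_\lambda(X_\lambda)=\tfrac12\|E_\Omega\|_F^2+b-\Xi\bullet E \ .
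\end{equation}

We first bound $\Delta$ in terms of $A$. Let $\Pi$ project onto the orthogonal complement of the vectors $(u_s;v_s)$, $s\le r_\lambda$. Then $\lambda I-\rho{\cal H}(G)\succeq\beta\lambda\Pi$ and $\Pi W(X_\lambda)=0$. As $2b=(\lambda I-\rho{\cal H}(G))\bullet W(Z)$, we get
$$\nuc{\Pi(W(Z)-W(X_\lambda))\Pi}=\tr(\Pi W(Z))\le2b/(\beta\lambda) \ .$$
The remaining part of $W(Z)-W(X_\lambda)$ has rank at most $2r_\lambda$. Its Frobenius norm is at most $\|W(Z)-W(X_\lambda)\|_F\le2\sqrt2\|E\|_F$, because projection onto a closed convex cone is nonexpansive. Therefore
\begin{equation}\label{geom}
\Delta\ \le\ 2\sqrt\theta\,b/\beta+4\sqrt{T\rho\|E\|_F^2} \ .
\end{equation}
Apply Lemma \ref{sample} to $Y=W(Z)^{1/2}$, whose squared row norms are the weights of $Z$. The Powers-St{\o}rmer inequality \cite{ps} states that $\|M^{1/2}-N^{1/2}\|_F^2\le\nuc{M-N}$ for $M,N\succeq0$. Together with \eqref{small} it gives $\zeta\le\Delta+T$. Hence
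\begin{equation}\label{rsc}
\rho\|E\|_F^2\le C(A+\Delta+T) \ .
\end{equation}
Insert \eqref{rsc} in \eqref{geom}, and absorb the term $\sqrt{T\Delta}$ by the arithmetic-geometric mean inequality. The result is
\begin{equation}\label{key}
\Delta\ \le\ C\left(\sqrt\theta\,A+\sqrt{TA}+T\right).
\end{equation}

(a) For small $\theta$, \eqref{expand} and \eqref{key} give
\begin{equation}\label{lower}
F_\lambda(Z)-F_\lambda(X_\lambda)\ge A/2-\Delta\ge A/4-CT \ .
\end{equation}
This proves (a) for tame $Z$. By Proposition \ref{trim}, any other $Z$ becomes tame after finitely many heavy lines are trimmed, and this lowers $F_\lambda$.

(b) For a unit vector $x$, \eqref{stat} gives $\|RVx-\lambda Ux\|^2\le((1+\theta)^4-2(1-\theta)+1)\lambda^2\le C\theta\lambda^2$. The same bound holds for $\|R^TUx-\lambda Vx\|^2$. Let $R_\perp:=(I-UU^T)R(I-VV^T)$ and $S:=UV^T+R_\perp/((1+\theta)^2\lambda)$. Then $\op{S}\le1$ and $S\bullet Z=\nuc{Z}$. Furthermore
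$$R-\lambda S=(RV-\lambda U)V^T+U(U^TR-\lambda V^T)(I-VV^T)+\left(1-(1+\theta)^{-2}\right)R_\perp \ ,$$
so $\op{R-\lambda S}\le C\sqrt\theta\lambda$. Using $S\bullet X_\lambda\le\nuc{X_\lambda}$ and then \eqref{expand},
$$b\le(\lambda S-\rho G)\bullet E=(\lambda S-R+\Xi)\bullet E-\|E_\Omega\|_F^2 \ .$$
Thus $A\le C\Delta$. For small $\theta$, \eqref{key} now forces $A\le CT$ and $\Delta\le CT$. By \eqref{expand}, $F_\lambda(Z)-F_\lambda(X_\lambda)\le A+\Delta\le CT$. We fix $C_1\ge1$ so that (a) and (b) both hold.

(c) Inequality \eqref{lower} gives $A\le CT$, and then \eqref{key} gives $\Delta\le CT$. With \eqref{rsc} this proves \eqref{dist}. Since $E_\Omega=G_\Omega-R(Z)$, we have $\rc{E_\Omega}\le9\nu$. Lemma \ref{singular} and \eqref{small} give
$$\op{\Xi}+\sigma_q(E_\Omega)\le C\sqrt\theta\,\lambda\left(1+\sqrt{r_\lambda/q}\right)\le\beta\lambda/2\qquad\mbox{for all integers }q\ge C_2\theta r_\lambda \ ,$$
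if $C_2$ is large and $\theta$ is small. We may assume $C_2\theta\le1$, so $q=r_\lambda$ is allowed. Weyl's inequalities applied to \eqref{expand} yield
$$\sigma_{r_\lambda+q}(R(Z))\le\sigma_{r_\lambda+1}(\rho G)+\beta\lambda/2 \ ,\qquad\sigma_{r_\lambda}(\rho G)\le\sigma_1(R(Z))+\beta\lambda/2 \ .$$
As $\sigma_{r_\lambda+1}(\rho G)\le(1-\beta)\lambda<\sigma_{r_\lambda}(\rho G)$, we obtain \eqref{few} and \eqref{top}.
\end{proof}

\subsection{The sequence of levels}

A \emph{stage} is a maximal run of iterations with the same $\lambda_k$. At the first iteration of a stage the test in Step (1.) has failed at a higher level, and $(1+\theta)\lambda_k<\sigma\le(1+\theta)^2\lambda_k$. So $Z^k$ satisfies \eqref{stat} at level $\lambda_k$. The method never stops with $\sigma=0$, because $\lambda^*>0$.

\begin{lem}\label{levels}
For all $k$ we have $\lambda_k\ge(1-5\beta)\lambda^*\ge\lambda^*/2$. The level $\lambda_k$ is admissible, $r_{\lambda_k}\le r$, the iterate $Z^k$ is tame, and
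\begin{equation}\label{invariant}
F_{\lambda_k}(Z^k)\le F_{\lambda_k}(X_{\lambda_k})+C_1T_{\lambda_k} \ .
\end{equation}
\end{lem}

\begin{proof}
Let $k'$ be the first iteration with $\lambda':=\lambda_{k'}\le(1-\beta)\lambda^*$; if there is none, the first claim is clear. At iteration $k'$, either $Z^{k'}=0$ and $\sigma=\lmax\ge\lambda^*$, or the failed test gives $\sigma\ge(1-\theta)\lambda_{k'-1}\ge(1-\theta)(1-\beta)\lambda^*$. In both cases $\lambda'\ge\sigma/(1+\theta)^2\ge(1-2\beta)\lambda^*$. So $\lambda'$ is admissible, $Z^{k'}$ is tame, and Lemma \ref{compare}(b) applies to $Z^{k'}$ at level $\lambda'$.

For feasible $Z$ and $\lambda<\lambda^*$, define
$$\Psi(Z,\lambda):=\frac{F_\lambda(Z)-F_\lambda(Z^*)}{\lambda^*-\lambda}
=\left(\delta-\nuc{Z}\right)+\frac{F_{\lambda^*}(Z)-F_{\lambda^*}(Z^*)}{\lambda^*-\lambda} \ .$$
Both terms on the right are nonnegative, by feasibility and \eqref{kkt}. Neither a descent step nor a reduction of $\lambda$ can raise $\Psi$. Thus for $k\ge k'$,
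$$F_{\lambda'}(Z^k)-F_{\lambda'}(Z^*)\le F_{\lambda_k}(Z^k)-F_{\lambda_k}(Z^*)\le\lambda^*\Psi(Z^{k'},\lambda')\le2C_1T_{\lambda'}/\beta \ .$$
The first step uses $\nuc{Z^k}\le\nuc{Z^*}$, and the last uses Lemma \ref{compare}(a) and (b). Also $F_{\lambda'}(Z^*)\le F_{\lambda'}(Z^{k'})\le F_{\lambda'}(X_{\lambda'})+C_1T_{\lambda'}$. It follows that $Z^k$ is $\lambda'$-close whenever it is tame.

Now argue by induction on $k>k'$. If $\lambda_{k-1}\ge(1-5\beta)\lambda^*\ge\lmin$, then $Z^k$ is tame, and \eqref{top} gives $\sigma_1(R(Z^k))\ge(1-2\beta)\lambda'$. If the level changes at iteration $k$, its new value is therefore at least $(1-2\beta)^2\lambda^*/(1+\theta)^2\ge(1-5\beta)\lambda^*$. This proves the first claim.

All levels are below $\lmax$, so all are admissible, and all iterates are tame. We have $r_{\lambda_k}\le r$ because $(1-\beta)(1-5\beta)\ge1-\varepsilon$. Inequality \eqref{invariant} holds at the start of each stage by Lemma \ref{compare}(b), and descent preserves it during the stage.
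\end{proof}

\subsection{Rank accounting}

We prove Theorem \ref{main}(i). As in the sparsity bound for the Lasso \cite{brt}, the idea is that each active component forces a large correlation with the residual.

Suppose that iteration $k$ takes a Frank-Wolfe step and $d:=\rnk(Z^k)\ge1$. The test in Step (1.) failed, so
$$\sigma_d(R)\ge\sigma_d(U^TRV)\ge(1-\theta)\lambda_k>(1-\beta/2)\lambda_k \ .$$
By Lemma \ref{levels}, $Z^k$ is $\lambda_k$-close. Hence \eqref{few} gives $d<(1+C_2\theta)r$. A Frank-Wolfe step adds at most one to the rank, and no other step adds to it. So every matrix formed as an iterate or trial point has rank at most $(1+C_2\theta)r+1$.

Let $\lambda''$ be the power of $1+\theta$ with $\lambda''\le\lambda^*<(1+\theta)\lambda''$. It is admissible, and $r_{\lambda''}\le r$. By \eqref{kkt}, $Z^*$ satisfies \eqref{stat} at this level, so $Z^*$ is $\lambda''$-close. The matrix $X_{\lambda''}$ has at least $r_+$ singular values above $\varepsilon\lambda^*/\rho$. The Eckart-Young theorem and \eqref{dist} give $(r_+-\rnk(Z^*))\varepsilon^2\le C\theta r$. \qed

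\subsection{Progress of the individual steps}

Let $g_k$ be the amount by which $F_{\lambda_k}(Z^k)$ exceeds the minimum of $F_{\lambda_k}$ over the feasible region. That minimum is at most $f^*+\lambda_k\delta$, so
\begin{equation}\label{gaps}
f(Z^k)-f^*\le g_k+\lambda_ks_k \ .
\end{equation}
The \emph{gain} of iteration $k$ is $F_{\lambda_k}(Z^k)-F_{\lambda_k}(Z^{k+1})$.

\begin{lem}\label{steps}
There is an absolute constant $c_0\in(0,1]$ such that, with $\lambda=\lambda_k$:
\begin{enumerate}
\item[(a)] An in-face step either lowers the rank or has gain at least $c\theta^2\lambda^2/\rho$.
\item[(b)] A Frank-Wolfe step has gain at least $\frac14\theta\lambda\min\{s_k,\ c_0\theta\lambda/\rho\}$.
\item[(c)] If $Q\ge\|(\delta uv^T-Z^k)_\Omega\|_F^2$, a Frank-Wolfe step has gain at least $\alpha g_k-\alpha^2Q/2$ for all $\alpha\in[0,1]$.
\item[(d)] $g_k\le4\theta\lambda\delta$.
\end{enumerate}
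\end{lem}

\begin{proof}
(a) Put $p:=Ux$, $q:=Vx$, $a:=\lambda-p^TRq>\theta\lambda$, and $\kappa:=\|(pq^T)_\Omega\|_F^2$. A step of length $t$ lowers $F_\lambda$ by $at-\kappa t^2/2$. If $t$ is the right endpoint of its interval, then $D-txx^T$ is singular and the rank drops. Otherwise $\kappa t=a$. Since $txx^T\preceq D$ and $Z^k$ is tame, all the numbers $tp_i^2$ and $tq_j^2$ are at most $\gamma$. Apply \eqref{upper} to the scalars $\sqrt t\,p_i$ and $\sqrt t\,q_j$, and use \eqref{small}:
$$\theta\lambda<\kappa t\le C\rho t+C\gamma\ell^2\le C\rho t+\theta\lambda/2 \ .$$
So $t\ge c\theta\lambda/\rho$, and the gain is at least $at/2\ge c\theta^2\lambda^2/\rho$.

(b) Let $u':=u-\bar u$ and $v':=v-\bar v$. Let $M$ keep the rows of $R$ in the support of $u'$ and be zero elsewhere. There are at most $\ell^2/\rho$ such rows, so $\|M\|_F\le2\nu\ell/\sqrt\rho$, and Lemma \ref{singular} gives $\op{M}\le C\nu\ell$. Since $\sigma u'=Mv$, we get $\|u'\|\le C\nu\ell/\sigma$. The same holds for $v'$. Using $\sigma>(1+\theta)\lambda$ and \eqref{small},
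$$\bar u^TR\bar v=\sigma-\sigma\|u'\|^2-\sigma\|v'\|^2+(u')^TRv'\ \ge\ \sigma-C\nu^2\ell^2/\sigma\ \ge\ (1+\theta/2)\lambda \ .$$
Inequality \eqref{upper} with $g=\rho/\ell^2$ gives $\|(\bar u\bar v^T)_\Omega\|_F^2\le C\rho$. A step of length $t\le s_k$ toward $Z^B$ therefore gains at least $\theta\lambda t/2-C\rho t^2$. This is at least $\theta\lambda t/4$ when $t\le c_0\theta\lambda/\rho$.

(c) Put $\hat g:=(\sigma-\lambda)\delta+\lambda\nuc{Z^k}-R\bullet Z^k$. For feasible $Z$, convexity and $\sigma>\lambda$ give
$$F_\lambda(Z)\ge f(Z^k)-R\bullet(Z-Z^k)+\lambda\nuc{Z}\ge F_\lambda(Z^k)-\hat g \ .$$
So $g_k\le\hat g$. The line-search for $Z^A$ gains at least $\alpha\hat g-\alpha^2Q/2$ for each $\alpha\in[0,1]$.

(d) At the start of a stage, \eqref{stat} gives $\hat g\le3\theta\lambda\delta+\theta\lambda\delta$. Within a stage $g_k$ does not increase.
\end{proof}

\subsection{Convergence rates}\label{sec:rates}

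We divide the iterations into three classes. A \emph{drop} is an in-face step that lowers the rank. A Frank-Wolfe iteration with $s_k<c_0\theta\lambda_k/\rho$ is \emph{short}. Every other iteration is \emph{long}, and by Lemma \ref{steps} its gain is at least $c\theta^2\lambda_k^2/\rho$. Since $Z^0=0$, drops make up at most half of any initial segment of the iterations.

Short iterations occur only at levels near $\lambda^*$. Indeed, at a short iteration with $\lambda=\lambda_k$,
$$F_\lambda(Z^*)\le F_\lambda(Z^k)+\lambda s_k\le F_\lambda(X_\lambda)+(C_1+1)T_\lambda \ .$$
So $Z^*$ is $\lambda$-close, and \eqref{top} gives $\lambda^*\ge(1-2\beta)\lambda$. With Lemma \ref{levels},
\begin{equation}\label{short}
\lambda^*/2\le\lambda_k\le2\lambda^*\qquad\mbox{at every short iteration.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By \eqref{invariant} and Lemma \ref{compare}(a), the total gain of a stage at level $\lambda$ is at most $2C_1T_\lambda$. So a stage contains at most $Cr/\theta$ long iterations. Suppose that $\lambda_k>2\lambda^*$. Then none of the iterations $0,\dots,k$ is short. They belong to at most $\ln(\lmax/\lambda_k)/\ln(1+\theta)$ stages, since $\lambda_0<\lmax/(1+\theta)$. Hence $k\le Cr\theta^{-2}\ln(\lmax/\lambda_k)$. We conclude that for all $k$,
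\begin{equation}\label{decay}
\lambda_k\le\max\left\{2\lambda^*,\ \lmax e^{-c\theta^2k/r}\right\}.
\end{equation}
Recall that $Z^k$ is $\lambda_k$-close, that $Z^*$ is $\lambda''$-close, and that $\lambda''\le2\lambda_k$. The matrix $X_{\lambda_k}-X_{\lambda''}$ has rank at most $r$ and operator norm at most $\lambda_k/\rho$. So \eqref{dist} and the triangle inequality give
$$\|Z^k-Z^*\|_F^2\le Cr(\lambda_k/\rho)^2 \ ,\qquad s_k\le\nuc{Z^k-Z^*}\le Cr\lambda_k/\rho \ .$$
As $g_k\le2C_1T_{\lambda_k}$, \eqref{gaps} gives $f(Z^k)-f^*\le Cr\lambda_k^2/\rho$. Now apply \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $Q\ge\rho\delta^2$ bound $\|(\delta uv^T-Z^j)_\Omega\|_F^2$ at all short iterations $j$. One may always take $Q=4\delta^2$. Let $\eta:=\min_{j\le k}f(Z^j)-f^*$, which we may assume is positive. We count the iterations $j\le k$.

By \eqref{gaps} and Lemma \ref{steps}(d), $\eta\le2\lambda_j\delta$. By Lemma \ref{steps}(d) again, a stage at level $\lambda$ contains at most $C\rho\delta/(\theta\lambda)$ long iterations. Summing over the powers of $1+\theta$ that are at least $\eta/(2\delta)$, there are at most $C\rho\delta^2/(\theta^2\eta)$ long iterations.

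The gain of an iteration is at most $g_j$. At a short iteration, Lemma \ref{steps}(b) therefore gives $\lambda_js_j\le4g_j/\theta$, and \eqref{gaps} gives $g_j\ge\theta\eta/5$. Consider one stage. After its first short iteration the gap is at most $Q/2$, by Lemma \ref{steps}(c) with $\alpha=1$. Each later short iteration, with $\alpha=g_j/Q$, raises the reciprocal of the gap by at least $1/(2Q)$. So $g_j\le2Q/i$ at the $i$-th short iteration of the stage, for $i\ge2$. The stage thus contains at most $1+10Q/(\theta\eta)$ short iterations. By \eqref{short}, at most $4/\theta$ stages contain any.

Adding the drops, we find $k\le CQ/(\theta^2\eta)+8/\theta$. For $k\ge16/\theta$ this gives
\begin{equation}\label{general}
\min_{j\le k}f(Z^j)-f^*\le\frac{CQ}{\theta^2k} \ . \qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{planted}]
With probability at least $1-Cn^{-10}$ we have the standard Gaussian bounds $\op{{\cal E}}\le CB\sqrt n$ and $\|{\cal E}\|_\infty\le CB\sqrt\ell$. Condition on such an ${\cal E}$. Then \eqref{nu} holds with $\nu=CB\sqrt{\rho n}$, and we apply Theorem \ref{main} with $\varepsilon=\frac12$. For large $K$ we have $\op{{\cal E}}\le\lambda^*/(2\rho)$, so $r\le r_0$. Since $\lmax\le\sqrt n\,\lambda^*$, \eqref{decay} gives $\lambda_k\le2\lambda^*$ once $k\ge C\theta^{-2}r_0\ell$. Then $X_{\lambda_k}-Z^\natural$ has rank at most $2r_0$ and operator norm at most $3\lambda^*/\rho$. Combine this with \eqref{dist}.
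\end{proof}

These proofs are unchanged if further steps are inserted just before Step (3.), provided that they keep feasibility and raise neither $F_\lambda$ nor the rank. Full optimization over the current face, as proposed in \cite{fgm}, is one such step.

\section{Further Consequences}\label{sec:further}

For stronger regularization, the regular Frank-Wolfe directions are themselves well spread, and the constant $\delta^2$ can be reduced. Let ${\bf 1}_\Omega$ be the indicator matrix of $\Omega$, and let $\omega\ge\op{{\bf 1}_\Omega-\rho{\bf 1}{\bf 1}^T}$. When $\rho n\ge\ln n$, one may take $\omega=C\sqrt{\rho n}$ with high probability \cite{bvh}.

\begin{prop}\label{fast}
In the setting of Theorem \ref{main}, suppose also that $(\lambda^*)^2\ge32\omega\nu^2$. Then part (iii) holds with $\delta^2$ replaced by
$$\rho\delta^2\left(1+\rho n\,\omega\,(\nu/\lambda^*)^4\right)+\lambda^*\delta \ .$$
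\end{prop}

\begin{proof}
At a Frank-Wolfe iteration let $a_i:=u_i^2$, $b_j:=v_j^2$, and $\vartheta:=16(\nu/\lambda^*)^2\le1/(2\omega)$. We have $\sigma\ge\lambda^*/2$ and $\rc{R}\le2\nu$. The Cauchy-Schwarz inequality applied to $\sigma u=Rv$ and $\sigma v=R^Tu$ gives $a\le\vartheta{\bf 1}_\Omega b$ and $b\le\vartheta{\bf 1}_\Omega^Ta$ coordinatewise. The coordinates of $a$ sum to one, as do those of $b$. So $h:=\max\{\|a\|,\|b\|\}$ satisfies $h\le\vartheta(\rho\sqrt n+\omega h)$, whence $h\le2\vartheta\rho\sqrt n$. Therefore
$$\|(uv^T)_\Omega\|_F^2=a^T{\bf 1}_\Omega b\le\rho+4\omega\vartheta^2\rho^2n \ .$$
By \eqref{upper} and \eqref{small}, a tame feasible $Z$ has $\|Z_\Omega\|_F^2\le C(\rho\delta^2+\lambda^*\delta)$. Use the resulting value of $Q$ in \eqref{general}.
\end{proof}

With $\omega$ of order $\sqrt{\rho n}$, the factor in parentheses is $O(\sqrt{\rho n})$, and it is $O(1)$ once $\lambda^*\ge\nu(\rho n)^{3/8}$. Also $\lambda^*\delta=R^*\bullet Z^*\le f(0)/2$. In this range the factor $1/\rho$ is thus removed from the iteration count at every relative accuracy.

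Theorem \ref{main} needs $X$ to be fixed before $\Omega$ is drawn. Our last result allows the data to depend on $\Omega$ in any way. Its second part also applies when \eqref{hyp} fails.

\begin{prop}\label{adversary}
There is an absolute constant $C$ such that on ${\cal G}$, for all $X$ with $X_\Omega\ne0$ and all $\delta>0$:
\begin{enumerate}
\item[(a)] If $\lambda^*\ge C\mu\ell$, every optimal solution of \eqref{nn} has rank at most $C\rho f^*/(\lambda^*)^2$.
\item[(b)] For each $k\ge1$ there is a feasible $Z$ with $\rnk(Z)\le k$ and $f(Z)-f^*\le C(\rho\delta^2+\mu\delta\ell^2)/k$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) For $d=\rnk(Z^*)$ we have $\sigma_d(R^*)=\lambda^*$, $\|R^*\|_F^2=2f^*$, and $\rc{R^*}\le\sqrt2\mu$. Apply Lemma \ref{singular}.

(b) Let $Z^*=UDV^T$ be an optimal solution of least nuclear norm, with weights $w_i$. Trimming preserves feasibility, so $\rc{R^*}\le\mu$, and hence $\rc{Z^*_\Omega}\le2\mu$. Replacing line $i$ of $Z^*$ by its observed part leaves $f$ unchanged. By Proposition \ref{trim} it changes the nuclear norm by at most $2\mu-w_i/2$, so $w_i\le4\mu$.

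Let $\xi$ be a vector of independent random signs, $p:=UD^{1/2}\xi$, and $q:=VD^{1/2}\xi$. Then $pq^T$ is feasible, its mean is $Z^*$, and $\bbE\,p_i^2q_j^2\le3w_iw_{m+j}$. As in Maurey's argument, the average $Z$ of $k$ independent copies satisfies $\bbE f(Z)-f^*\le\frac{3}{2k}\sum_\Omega w_iw_{m+j}$. Apply \eqref{upper} to the scalars $\sqrt{w_i}$.
\end{proof}

\noindent{\bf Summary.} For randomly sampled data and regularization above the sampling noise, the question of \cite{fgm} has a positive answer in a nearly optimal form: the $O(1/k)$ rate survives, and the rank bound $k+1$ becomes $(1+\varepsilon)r+1$. The result concerns Algorithm \ref{alg} and not the unmodified methods of \cite{fgm}, and we have not tried to make its constants small. It does not cover multipliers below \eqref{hyp}, and in particular it does not cover exact recovery from noiseless data.

\appendix
\section{Appendix - Proof of Lemma \ref{sample}}\label{app}

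By scaling we may take $\gamma=1$, so that $|E_{ij}|\le2$. Let $N(\eta)$ count the entries with $|E_{ij}|\ge\eta$, and let $N_\Omega(\eta)$ count those among them that lie in $\Omega$. We compare these counts at each scale $\eta$ in ${\cal S}:=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$. Note that $|{\cal S}|\le4\ell$.

\medskip\noindent{\bf A random encoding of $Y$.} Fix $\eta\in{\cal S}$, and let $d:=\lceil C_0\ell/\eta^2\rceil$ for a large absolute constant $C_0$. Let $\Gamma\in\bbR^{d\times(m+n)}$ and $\xi_1,\dots,\xi_{m+n}\in\bbR^d$ have independent centered Gaussian entries of variance $1/d$. Put $z_i:=\Gamma y_i+\xi_i$, and let $P_Y$ be the law of $(\Gamma,z)$. Conditioning on $\Gamma$, the relative entropy is
$$\mathrm{KL}(P_Y\,\|\,P_{Y^\circ})=\frac d2\sum_i\bbE\|\Gamma(y_i-y_i^\circ)\|^2=\frac d2\|Y-Y^\circ\|_F^2 \ .$$
Define a set of indices that depends on $z$ and $Y^\circ$ alone:
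$${\cal A}(z):=\left\{(i,j):\ |z_i^Tz_{m+j}-{\cal Z}(Y^\circ)_{ij}|\ge3\eta/4\right\}.$$
Under $P_Y$, the number $z_i^Tz_{m+j}$ is an average of $d$ independent products of two jointly Gaussian variables, with variances at most $2$ and covariance ${\cal Z}(Y)_{ij}$. By Bernstein's inequality for subexponential variables, it deviates from ${\cal Z}(Y)_{ij}$ by more than $\eta/4$ with probability at most $2e^{-cd\eta^2}\le n^{-2}$. So the expected number of such exceptional pairs $(i,j)$ is at most one. For every other pair,
\begin{equation}\label{sandwich}
|E_{ij}|\ge\eta\quad\Longrightarrow\quad(i,j)\in{\cal A}(z)\quad\Longrightarrow\quad|E_{ij}|\ge\eta/2 \ .
\end{equation}

\noindent{\bf One event for all $Y$.} Put
$$\phi_+(z):=|\Omega\cap{\cal A}(z)|-2\rho|{\cal A}(z)| \ ,\qquad\phi_-(z):=\tfrac12\rho|{\cal A}(z)|-|\Omega\cap{\cal A}(z)| \ .$$
For fixed $z$ we have $\bbE_\Omega e^{\phi_\pm(z)}\le1$, because $1+\rho(e-1)\le e^{2\rho}$ and $1-\rho(1-1/e)\le e^{-\rho/2}$. By Fubini's theorem and Markov's inequality, $\bbE_{P_{Y^\circ}}e^{\phi_\pm}\le n^{13}$ for both signs and all $\eta\in{\cal S}$, except with probability $8\ell n^{-13}\le n^{-10}$. This event does not involve $Y$, and we assume that it holds.

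The Donsker-Varadhan inequality $\bbE_P\phi\le\mathrm{KL}(P\,\|\,P')+\ln\bbE_{P'}e^\phi$ now gives, for every $Y$,
$$\bbE_{P_Y}\phi_\pm\le\tfrac d2\|Y-Y^\circ\|_F^2+13\ell \ .$$
Put $L_\eta:=\frac d2\|Y-Y^\circ\|_F^2+13\ell+3$. Taking expectations in \eqref{sandwich} and allowing for the exceptional pairs, we obtain
\begin{equation}\label{counts}
N_\Omega(\eta)\le2\rho N(\eta/2)+L_\eta \ ,\qquad\tfrac12\rho N(\eta)\le N_\Omega(\eta/2)+L_\eta \ .
\end{equation}

\noindent{\bf Summing over the scales.} For $x\in[0,2]$,
$$x^2\le n^{-2}+4\sum_{\eta\in{\cal S},\ \eta\le x}\eta^2 \ ,\qquad\sum_{\eta\in{\cal S},\ \eta\le2x}\eta^2\le6x^2 \ .$$
Also $\eta^2d\le C\ell$ at each scale, so $\sum_{\eta\in{\cal S}}\eta^2L_\eta\le C(\ell^2\|Y-Y^\circ\|_F^2+\ell)=C\zeta$. Multiply \eqref{counts} by $\eta^2$ and sum over ${\cal S}$. The terms $n^{-2}$ contribute at most $1\le\zeta$ in total. This gives both inequalities of the lemma. \qed

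\end{document}
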